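# How many convex polynomial inequalities does a polytope need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We represent a polytope as an affine image of the feasible set of a cone constraint whose function is polynomial and cone-convex on a whole affine space. The degree, the number of variables and the number of linear equations are unrestricted. For ordinary inequalities we prove a factorization theorem that gives the least number of constraints exactly. For every $N$-gon this number is $\log_2N+\frac12\log_2\log_2N+O(1)$, although a generic $N$-gon needs at least $\sqrt{2N}$ linear inequalities. If the facets of the polytope meet pairwise, it equals the linear extension complexity. For every non-polyhedral proper cone $C$, the fixed cone $C\times C\times\mathbb R_+$ suffices for all polygons, and $C^4$ for all simple 3-polytopes. Finally, we find the least order of a convex polynomial matrix inequality that describes a polytope without auxiliary variables. Our constructions satisfy the relative interior constraint qualification. Our lower bounds do not assume it, and they hold for real-analytic functions as well.

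**Keywords.** Cone-convex functions, cone constraint qualifications, convex polynomials, extended formulations, slack matrices

**AMS subject classification.** 90C25, 52B05, 90C22, 90C46

## 1 Introduction

A convex feasible set can be written in the form $\{x\in X:g(x)\in-C\}$, with a $C$-convex function $g$, in many ways. Boţ, Grad and Wanka [6] use this freedom twice. In their Remark 3 they change the cone so that the relative interior constraint qualification of Frenk and Kassay [9] becomes valid. In their Section 3 they add variables, which moves a cone-convex function into the constraints. The multiplier in the resulting dual problem ranges over the dual of the chosen cone. This suggests a question: if we may choose the cone and add variables, how small can the cone be? We study it for polytopes and polynomial constraint functions.

Some restriction on $g$ is needed, since every closed convex set is the solution set of one convex $C^\infty$ inequality [3]. Convexity matters too. Without it, $n$ polynomial inequalities describe any $n$-dimensional polytope, by a theorem of Averkov and Bröcker [2] that completes work begun in [12]. Such descriptions need not give convex programs.

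The closest earlier results concern affine $g$. Yannakakis [19] identified the least number of linear inequalities, with auxiliary variables allowed, as the nonnegative rank of the slack matrix. Gouveia, Parrilo and Thomas [10] extended this to other cones; see the survey [7]. Regular $N$-gons need only $O(\log N)$ linear inequalities ([4], [8]). Generic ones need at least $\sqrt{2N}$ of them [8], and a linear matrix inequality for them has order at least $(2N)^{1/4}$ [11]. We know of no corresponding theory for convex polynomial constraints.

We prove the analogue of Yannakakis' theorem for convex polynomial inequalities, with matrices of rank one replaced by a larger class. It determines the number of inequalities needed for every polygon up to an additive constant, and this number is logarithmic. It also shows that nonlinearity saves nothing when the facets meet pairwise. With a non-polyhedral cone even the logarithm disappears: two convex polynomial $2\times2$ matrix inequalities and one scalar inequality suffice for every polygon. These constructions use many auxiliary variables, and we do not bound their degrees. Auxiliary variables are essential, because without them the order of a convex polynomial matrix inequality is at least half the number of facets.

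Section 2 fixes the setting and provides two tools. Section 3 treats formulations with auxiliary variables, first for ordinary inequalities and then for general cones. Section 4 deals with matrix inequalities in the original variables, and Section 5 contains the conclusions.

## 2 Polynomial formulations of a polytope

### 2.1 Preliminaries

Let $C\subseteq\mathbb R^m$ be a closed convex cone, with dual cone $C^*$. We call $C$ *proper* if it is pointed and has interior points. A function $g$ on a convex set $X$ is *$C$-convex* if
$$tg(z)+(1-t)g(z')-g(tz+(1-t)z')\in C\qquad\text{for all } z,z'\in X,\ t\in[0,1].$$
The constraint qualification of [6] reads
$$(CQ)\qquad 0\in g(\operatorname{ri}X)+\operatorname{ri}C .$$
Suppose that it holds and that a convex function $f:X\to\mathbb R$ has finite infimum $\alpha$ on the feasible set. Then some $\beta\in C^*$ satisfies $f+\beta^Tg\ge\alpha$ on $X$ ([6], Theorems 1 and 3 and Remark 1).

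Throughout, $Q\subseteq\mathbb R^n$ is an $n$-dimensional polytope with $n\ge2$ and vertex set $V$. Its facets are $Q_a$, $a\in A$, and $N=|A|$. We write
$$Q=\{x:\ell_a(x)\ge0,\ a\in A\},$$
where $\ell_a$ is affine and vanishes on $Q_a$. The *slack matrix* of $Q$ is $(\ell_a(w))_{a\in A,w\in V}$.

**Definition 1.** A *$C$-formulation* of $Q$ consists of an affine subspace $X$ of some $\mathbb R^d$, an affine map $\pi:X\to\mathbb R^n$ and a $C$-convex function $g:X\to\mathbb R^m$ such that
$$Q=\pi\big(\{z\in X:g(z)\in-C\}\big).$$
It is called *affine*, *polynomial* or *analytic* if $g$ is affine, polynomial or real-analytic on $X$, respectively. It is *direct* if $X=\mathbb R^n$ and $\pi$ is the identity.

Let $\mu(Q)$ be the least $m$ for which $Q$ has a polynomial $\mathbb R^m_+$-formulation. The corresponding number for affine formulations is the linear extension complexity $\operatorname{xc}(Q)$. Thus $\mu(Q)\le\operatorname{xc}(Q)\le N$.

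The *tangent function* of a differentiable function at a point is its Taylor polynomial of degree one there. For an integer $t\ge1$, let $s(t)$ be the least $s\ge1$ with $\binom{s}{\lfloor s/2\rfloor}\ge t$. By Stirling's formula,
$$s(t)=\log_2t+\tfrac12\log_2\log_2t+O(1)\qquad(t\to\infty).$$

### 2.2 The constraint qualification for analytic functions

The two facts in this subsection go back to the theory of faithfully convex functions and to facial reduction ([17], [5]).

**Lemma 1.** *Let $\varphi$ be concave and real-analytic on an affine space. If $\varphi$ is constant on a segment $[z,z']$, then it is invariant under translation by all multiples of $z'-z$.*

**Proof.** By analyticity, $\varphi$ is constant on the line through the segment. A finite concave function that is constant on one line is constant on every parallel line ([16], Corollary 8.6.1). □

The next statement shows that a change of the cone, as in Remark 3 of [6], is available for every analytic formulation once we pass to an affine subspace.

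**Proposition 1.** *Consider an analytic $C$-formulation with feasible set $S$. There is a face $F$ of $C$ such that its restriction to $\operatorname{aff}S$ is an $F$-formulation with the same feasible set, which takes values in $\operatorname{span}F$ and fulfils $(CQ)$.*

**Proof.** Take $z'\in\operatorname{ri}S$, and let $F$ be the face with $-g(z')\in\operatorname{ri}F$. For any $z\in S$ we can write $z'=tz+(1-t)z''$ with $z''\in S$ and $0<t<1$. Then $-g(z')\in-tg(z)+C$, so $-g(z)\in F$.

By analyticity, $g$ maps all of $\operatorname{aff}S$ into $\operatorname{span}F$. Since $F=C\cap\operatorname{span}F$, the restriction is $F$-convex and has feasible set $S$. The point $z'$ verifies $(CQ)$. □

### 2.3 Interpolation by concave polynomials

**Lemma 2.** *Let $u_1,\dots,u_q\in\mathbb R^d$, and let $B_1,\dots,B_q$ be affine functions with $B_i(u_i)<B_l(u_i)$ whenever $l\ne i$. Then some polynomial, concave on $\mathbb R^d$, has tangent function $B_i$ at $u_i$ for every $i$.*

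**Proof.** The points are distinct, and after scaling we may assume $\|u_i\|<1$. For small $\varepsilon>0$ the function
$$f_0(z)=\min_i\big(B_i(z)-\varepsilon\|z-u_i\|^2\big)$$
coincides near $u_i$ with its $i$-th term, and $f_0+\varepsilon\|\cdot\|^2$ is concave. Convolve $f_0$ with a smooth even probability density of small support. Near all the $u_i$ this changes $f_0$ by the same constant. Removing that constant gives a smooth function $f$ with the required tangent functions and with $\nabla^2f\preceq-2\varepsilon I$.

Fix a linear operator that assigns to any values and gradients at $u_1,\dots,u_q$ an interpolating polynomial. Its range has finite dimension. Let $p$ be a polynomial close to $f$ in the $C^2$ norm on the ball $\|z\|\le2$, and put
$$p_k=p-\|z\|^{2k}+r_k,$$
where the operator supplies $r_k$ so that $p_k$ has the required tangent functions.

As $k\to\infty$, the values and gradients of $\|z\|^{2k}$ at the $u_i$ tend to zero. Hence $r_k$ converges, and its limit is as small as we wish if $p$ is close enough to $f$. Therefore $\nabla^2(p+r_k)\preceq0$ on the ball for large $k$. Outside the ball,
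$$\|\nabla^2(p+r_k)(z)\|\le c\|z\|^D,\qquad \nabla^2\|z\|^{2k}\succeq2k\|z\|^{2k-2}I,$$
with $c$ and $D$ independent of $k$. So $p_k$ is concave on $\mathbb R^d$ for large $k$. □

## 3 Formulations with auxiliary variables

### 3.1 Ordinary convex inequalities

A linear inequality contributes a matrix of rank one to the slack matrix. The following definition describes what a convex polynomial inequality can contribute. We call a row *active* if it is not zero.

**Definition 2.** A nonnegative matrix $M=(M(a,w))_{a\in A,w\in V}$ is *elementary* if $M(a,w)=0$ whenever $w\in Q_a$, and if

(E1) any two active rows with a common zero are proportional;

(E2) any two columns with a common zero in an active row are equal.

All constructions of this section take place on
$$X=\Big\{z\in\mathbb R^V:\sum_wz_w=1\Big\},\qquad \pi(z)=\sum_wz_ww. \tag{1}$$
The unit vectors $e_w$ span a simplex in $X$, which $\pi$ maps onto $Q$. Let $\bar z$ be its barycentre. We identify row $a$ of a matrix $M$ with the affine function $M(a,z)=\sum_wM(a,w)z_w$. Row $a$ of the slack matrix then becomes $\ell_a\circ\pi$.

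**Lemma 3.** *For every elementary matrix $M$ there are a concave polynomial $\varphi$ on $X$ and numbers $\gamma_a\ge0$ such that $\varphi$ is nonnegative on the simplex, $\varphi(\bar z)>0$, and*
$$\gamma_a\varphi(z)\le M(a,z)\qquad\text{for all } a\in A,\ z\in X .$$
*If no two active rows have a common zero, one can take $\gamma_a=1$ for all active rows.*

**Proof.** For $M=0$ take $\varphi=1$ and $\gamma_a=0$. Otherwise, by (E1), the zero sets of the active rows are equal or disjoint. Let $V_1,\dots,V_p$ be the distinct ones, belonging to rows $a_1,\dots,a_p$. Add singletons to obtain a partition $V_1,\dots,V_q$ of $V$. The map
$$\sigma(z)=\Big(\sum_{w\in V_i}z_w\Big)_{i\le q}$$
sends $X$ onto the affine hull of the unit vectors $u_1,\dots,u_q$ of $\mathbb R^q$.

By (E2), for $i\le p$ we have $M(a_i,\cdot)=B_i\circ\sigma$, where $B_i$ is affine, $B_i(u_i)=0$, and $B_i(u_l)>0$ for $l\ne i$. For $i>p$ define $B_i$ by $B_i(u_i)=\delta$ and $B_i(u_l)=1$ for $l\ne i$. When $\delta>0$ is small, Lemma 2 applies and gives a concave polynomial $\psi$. Put $\varphi=\psi\circ\sigma$.

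Then $\varphi(e_w)\in\{0,\delta\}$, so $\varphi$ is nonnegative on the simplex. It does not vanish identically there, since one of its tangent functions is $M(a_1,\cdot)\neq 0$. Concavity now gives $\varphi(\bar z)>0$.

Concavity also gives $\varphi\le M(a_i,\cdot)$ for $i\le p$. Each active row $a$ is a positive multiple of one of these rows, and we let $\gamma_a$ be the factor. For the other rows let $\gamma_a=0$. □

**Theorem 1.** *For $m\ge1$ the following statements are equivalent.*

*(i) $Q$ has an analytic $\mathbb R^m_+$-formulation.*

*(ii) The slack matrix of $Q$ is a sum of $m$ elementary matrices.*

*(iii) $Q$ has a polynomial $\mathbb R^m_+$-formulation that fulfils $(CQ)$.*

**Proof.** Clearly (iii) implies (i).

Assume (i). The faces of an orthant are orthants, and the zero matrix is elementary. By Proposition 1 we may therefore assume $(CQ)$. Put $\varphi_j=-g_j$. For each vertex $w$ choose a feasible point $z_w$ with $\pi(z_w)=w$, and let $T_{j,w}$ be the tangent function of $\varphi_j$ at $z_w$. For each facet choose a vertex $v(a)\in Q_a$.

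The minimum of $\ell_a\circ\pi$ on the feasible set is zero. So there are $\beta_{aj}\ge0$ with
$$\ell_a\circ\pi-\sum_j\beta_{aj}\varphi_j\ge0$$
on the domain of the formulation. At $z_{v(a)}$ the first term vanishes and all $\varphi_j$ are nonnegative. Hence $\beta_{aj}\varphi_j(z_{v(a)})=0$ for every $j$, and the left-hand side attains its minimum zero there. Differentiation yields
$$\ell_a\circ\pi=\sum_j\beta_{aj}T_{j,v(a)} .$$
Define $M_j(a,w)=\beta_{aj}T_{j,v(a)}(z_w)$. These matrices add up to the slack matrix. They are nonnegative, because $T_{j,v(a)}(z_w)\ge\varphi_j(z_w)\ge0$. Consequently they vanish wherever the slack matrix does.

Suppose that row $a$ of $M_j$ is active and that $M_j(a,w)=0$. Then $T_{j,v(a)}$ vanishes at both ends of the segment $[z_{v(a)},z_w]$. On this segment $0\le\varphi_j\le T_{j,v(a)}$, so $\varphi_j$ vanishes on it. By Lemma 1, $\varphi_j$ is invariant under translation by multiples of $z_w-z_{v(a)}$. This has two consequences:

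- $T_{j,w}=T_{j,v(a)}$. Thus every active row with a zero in column $w$ is a multiple of $(T_{j,w}(z_u))_{u\in V}$, which gives (E1).
- Every tangent function of $\varphi_j$ takes equal values at $z_w$ and $z_{v(a)}$. Thus column $w$ equals column $v(a)$, which gives (E2).

This proves (ii).

Finally, assume (ii), with summands $M_1,\dots,M_m$. Take $\varphi_j$ and $\gamma_{aj}$ from Lemma 3, and put $g=-(\varphi_1,\dots,\varphi_m)$ on the space (1). The simplex is feasible, and $\bar z$ verifies $(CQ)$. Every feasible $z$ satisfies
$$\ell_a(\pi(z))=\sum_jM_j(a,z)\ge\sum_j\gamma_{aj}\varphi_j(z)\ge0\qquad\text{for all } a\in A.$$
So the image of the feasible set is $Q$. □

**Corollary 1.** *(a) If $Q$ has $N'$ pairwise non-parallel facets, then $\mu(Q)\ge s(N')$. In particular, $\mu(Q)\ge s(N)-2$.*

*(b) If any two facets of $Q$ meet, then $\mu(Q)=\operatorname{xc}(Q)$.*

**Proof.** Write the slack matrix as a sum of $\mu(Q)$ elementary matrices $M_j$.

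(a) Let $J_a$ be the set of those $j$ for which row $a$ of $M_j$ is active. Suppose $J_a\subseteq J_b$. For each $j\in J_a$, (E2) shows that the columns of $M_j$ indexed by the vertices of $Q_b$ are equal. Hence $\ell_a$ is constant on $Q_b$, and the two facets are parallel or equal.

Pairwise non-parallel facets therefore give an antichain, and Sperner's theorem yields the first claim. For the second, take $N'\ge N/2$ and use
$$\binom{s+2}{\lfloor s/2\rfloor+1}\ge2\binom{s}{\lfloor s/2\rfloor}.$$

(b) By (E1), each $M_j$ has rank at most one. So the nonnegative rank of the slack matrix is at most $\mu(Q)$, and this rank equals $\operatorname{xc}(Q)$ by [19]. □

Sperner's theorem is used in a similar way for linear formulations in [18]. The following example uses the transcendence argument of [8].

**Example 1.** Take a cyclic 4-polytope with $N\ge5$ vertices and with the origin in its interior. Perturb its vertices $u_a$ slightly, so that their $4N$ coordinates become algebraically independent. The polar $Q=\{x:u_a^Tx\le1,\ a\in A\}$ is simple, and its facets meet pairwise. Hence $m=\mu(Q)$ equals $\operatorname{xc}(Q)$.

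Passing to slack variables, we can write $Q$ as an affine image of $\{y\in\mathbb R^m_+:Ey=b\}$, where $E$ has at most $m$ rows. These data consist of at most $(m+1)(m+4)$ numbers. By Fourier–Motzkin elimination, the field they generate contains the coordinates of the $u_a$. Thus $(m+1)(m+4)\ge4N$, and $\mu(Q)>2\sqrt N-3$.

### 3.2 Polygons as special case

In the plane, the bound of Corollary 1(a) is attained up to an additive constant, whatever the shape of the polygon. We need the following theorem of Mütze, Nummenpalo and Walczak [14]: for $k\ge3$, all $k$-element subsets of $\{1,\dots,2k+1\}$ can be listed without repetition so that consecutive sets are disjoint.

**Theorem 2.** *Every convex $N$-gon $Q$ satisfies*
$$s(N)-2\le\mu(Q)\le s(N)+14.$$

**Proof.** Only the upper bound remains to be proved. It is trivial for $N\le10$. For $N>10$ we have $s(N)\ge6$. Let $2k+1$ be the least odd number that is at least $s(N)$, so that $k\ge3$. We write the slack matrix as a sum of at most $2k+14$ elementary matrices.

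*Step 1: labelling the edges.* By John's theorem we may assume, after an affine transformation, that $Q$ contains the unit disc and lies in the concentric disc of radius 2. Normalize $\|\nabla\ell_a\|=1$. Then $\max_Q\ell_a\ge2$, and the perimeter of $Q$ is at most $4\pi<13$.

Mark 13 boundary points, equally spaced by arc length, and choose an edge through each of them. Call these edges *special* and all others *ordinary*. Deleting the special edges splits the boundary cycle into paths, possibly single vertices, which we call *arcs*. Each arc has length less than 1.

For each special edge, the corresponding row of the slack matrix, completed by zero rows, is an elementary matrix. This uses at most 13 matrices.

By [14] we can label the ordinary edges by distinct $k$-element sets $J_a\subseteq\{1,\dots,2k+1\}$ so that adjacent ordinary edges have disjoint labels.

*Step 2: decomposing one row.* Fix an ordinary edge $a$ and a small $\varepsilon>0$. Define on $V$ the nonnegative function
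$$f=\ell_a-k\varepsilon\,\mathbf 1_{V\setminus Q_a}.$$
We claim that $f$ is a sum of nonnegative functions, each of which changes its value across at most one ordinary edge, and never across $Q_a$.

It suffices to prove this on each arc $\Gamma$ and to extend the summands by zero. Choose a vertex $w_0\in\Gamma$, and orient the edges of $\Gamma$ away from it. For an edge $b$ of $\Gamma$, let $\Delta_b$ be the increment of $f$ along it, with positive and negative parts $\Delta_b^\pm$. Let $\Gamma_b$ be the set of vertices beyond it. On $\Gamma$ we have
$$f=\Big(f(w_0)-\sum_b\Delta_b^-\Big)+\sum_b\Delta_b^+\mathbf 1_{\Gamma_b}+\sum_b\Delta_b^-\mathbf 1_{\Gamma\setminus\Gamma_b}.$$
The increment along $Q_a$ is zero. So we only have to choose $w_0$ in such a way that the first term is nonnegative.

- Suppose that $\Gamma$ contains no vertex at which $\ell_a$ attains its maximum on $Q$. Then $f$ is first non-increasing and then non-decreasing along $\Gamma$. Let $w_0$ minimize $f$ on $\Gamma$. All $\Delta_b^-$ then vanish.
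- Otherwise $\ell_a>\max_Q\ell_a-1\ge1$ on $\Gamma$, so $\Gamma$ does not meet $Q_a$. Now $f$ is first non-decreasing and then non-increasing along $\Gamma$. Let $w_0$ be an end of $\Gamma$. Then $\sum_b\Delta_b^-<1$, while $f(w_0)\ge1$ for small $\varepsilon$.

This proves the claim.

*Step 3: forming the matrices.* If a summand of $f$ changes across the ordinary edge $b$, assign it to an index in $J_a\setminus J_b$. This set is not empty, since the labels are distinct and have equal size. Assign the remaining summands to any index in $J_a$.

For $j\in J_a$, let row $a$ of $M_j$ be $\varepsilon\mathbf 1_{V\setminus Q_a}$ plus the summands assigned to $j$. Do this for every ordinary edge $a$, and let all other rows be zero. The rows $a$ of $M_1,\dots,M_{2k+1}$ add up to $\ell_a$. Each of them that is active vanishes exactly at the two ends of $Q_a$.

The active rows of $M_j$ belong to pairwise disjoint edges, because adjacent ordinary edges have disjoint labels. So (E1) holds.

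For (E2), let $a\ne b$ be active rows of $M_j$. Both ends of $Q_b$ lie outside $Q_a$. Since $j\in J_b$, no summand assigned to $j$ in row $a$ changes across $Q_b$. Hence the two columns indexed by the ends of $Q_b$ are equal.

Thus each $M_j$ is elementary, and Theorem 1 gives $\mu(Q)\le(2k+1)+13\le s(N)+14$. □

### 3.3 The cone constrained case

The logarithm above reflects the number of pairwise incomparable faces of an orthant. Other cones have many more such faces in small dimension.

**Theorem 3.** *Let $A=I_1\cup\dots\cup I_r$ be a partition in which the facets of each class are pairwise disjoint. Let $C_1,\dots,C_r$ be proper cones. Assume that for each $i$ there are vectors $c_a\in C_i$ and $\beta_a\in C_i^*\setminus\{0\}$, $a\in I_i$, such that for $a,b\in I_i$*
$$\beta_a^Tc_b=0\iff a=b. \tag{2}$$
*Then $Q$ has a polynomial $(C_1\times\dots\times C_r)$-formulation that fulfils $(CQ)$.*

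**Proof.** We work on the space (1). Fix a class $I$, with cone $C$. Take a new index $0$ and a vector $c_0\in\operatorname{int}C$, and put $I'=I\cup\{0\}$. For a vertex $w$, let $b(w)$ be the member of $I$ whose facet contains $w$. If there is none, let $b(w)=0$.

For each $b\in I'$ we define a matrix $M_b$ whose active rows are those in $I\setminus\{b\}$. For such a row $a$, put
$$M_b(a,w)=0\ \text{ if } b(w)=a,\qquad M_b(a,w)=\varepsilon\ \text{ if } b(w)\notin\{a,b\}.$$
For each pair $(a,w)$ with $a\in I$ and $w\notin Q_a$, exactly one entry is still undefined, namely $M_{b(w)}(a,w)$. Determine it by
$$\sum_{b\in I'\setminus\{a\}}(\beta_a^Tc_b)\,M_b(a,w)=\ell_a(w). \tag{3}$$
All coefficients in (3) are positive, and $\ell_a(w)>0$. So these entries are positive for small $\varepsilon>0$. Equation (3) also holds for $w\in Q_a$, where both sides vanish.

The active rows of $M_b$ have disjoint zero sets. If row $a$ is active, every column indexed by a vertex of $Q_a$ has the entry $0$ in row $a$ and the entry $\varepsilon$ in all other active rows. Hence $M_b$ is elementary. Lemma 3 gives a concave polynomial $\varphi_b$ with $\varphi_b\le M_b(a,\cdot)$ for all $a\in I\setminus\{b\}$. Put
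$$g_I=-\sum_{b\in I'}\varphi_b\,c_b .$$

This polynomial is $C$-convex, and it maps the simplex into $-C$. Since $\varphi_0(\bar z)>0$, we have $g_I(\bar z)\in-\operatorname{int}C$. If $g_I(z)\in-C$, then (2) and (3) give, for every $a\in I$,
$$0\le-\beta_a^Tg_I(z)\le\sum_{b\in I'\setminus\{a\}}(\beta_a^Tc_b)\,M_b(a,z)=\ell_a(\pi(z)).$$
Therefore $g=(g_{I_1},\dots,g_{I_r})$ gives the required formulation. □

**Corollary 2.** *(a) Let $C$ be a non-polyhedral proper cone. Then every polygon has a polynomial $(C\times C\times\mathbb R_+)$-formulation, and every simple 3-polytope has a polynomial $C^4$-formulation. Both can be chosen to fulfil $(CQ)$.*

*(b) For a fixed polyhedral cone $C$, the polytopes with an analytic $C$-formulation have a bounded number of facets.*

*(c) Every simple 3-polytope satisfies $s(N)-2\le\mu(Q)\le4s(N)$.*

**Proof.** The edges of a polygon can be split into two classes of pairwise disjoint edges and one single edge. Two facets of a simple 3-polytope that meet share an edge. So the four colour theorem [1] splits its facets into four classes as in Theorem 3.

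(a) By Straszewicz's theorem ([16], Theorem 18.6), applied to a compact base, $C$ has infinitely many exposed rays. Let the $c_a$ generate distinct exposed rays, and let $\beta_a$ expose the ray of $c_a$. Then (2) holds. For the single edge use the cone $\mathbb R_+$, with $\beta_a=1$ and $c_a=0$.

(b) If $m$ vectors generate $C^*$, the constraint amounts to $m$ convex analytic inequalities. Apply Theorem 1 and Corollary 1(a).

(c) Use the cone $\mathbb R^s_+$ with $s=s(N)$ for each class. Let the $\beta_a$ be the indicator vectors of distinct subsets of size $\lceil s/2\rceil$, and let the $c_a$ be those of their complements. Then (2) holds. The lower bound is Corollary 1(a). □

**Remark 1.** Let $\mathcal S^k_+$ denote the cone of positive semidefinite matrices of order $k$. Take $C=\mathcal S^2_+$ in part (a) and arrange the blocks along a diagonal. Then a single convex polynomial matrix inequality of order 5 suffices for every polygon, and one of order 8 for every simple 3-polytope.

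## 4 Matrix inequalities without auxiliary variables

We now determine what happens to Remark 1 when no variables may be added. A direct affine $\mathcal S^k_+$-formulation requires $k\ge N$ (cf. [15]), and the diagonal matrix of the $\ell_a$ attains this order.

Put $\nu_a=\nabla\ell_a$. Let $\omega(Q)$ be the largest dimension of a linear subspace $W\subseteq\mathbb R^A$ such that
$$\sum_{a\in A}w_a^2\,\nu_a=0\qquad\text{for all } w\in W. \tag{4}$$
This number does not depend on the scaling of the $\ell_a$.

**Theorem 4.** *The least $k$ for which $Q$ has a direct analytic $\mathcal S^k_+$-formulation is $N-\omega(Q)$. It is attained by a polynomial of degree at most two that fulfils $(CQ)$. Moreover, $N-\omega(Q)\ge N/2$.*

**Proof.** Choose $\xi$ with $\xi^T\nu_a\ne0$ for all $a$. Every subspace satisfying (4) is totally isotropic for the nondegenerate form $\sum_a(\xi^T\nu_a)w_a^2$. This gives $\omega(Q)\le N/2$.

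*Construction.* Let $W$ satisfy (4) and have dimension $\omega(Q)$. On $W$ the form $\sum_a\ell_a(x)w_a^2$ does not depend on $x$. It is positive definite there, as one sees by taking $x\in\operatorname{int}Q$. In a basis of $\mathbb R^A$ whose last vectors span $W$, the whole form has the matrix
$$\begin{pmatrix}E(x)&B(x)\\B(x)^T&D\end{pmatrix},$$
with $E$ and $B$ affine and $D\succ0$ constant. Its Schur complement $G=E-BD^{-1}B^T$ has order $N-\omega(Q)$. It is positive semidefinite exactly on $Q$ and positive definite on $\operatorname{int}Q$. Since $-G$ is convex with respect to the semidefinite cone, it gives the required formulation.

*Lower bound.* Let $g=-G$ give a direct analytic formulation of order $k$. The faces of $\mathcal S^k_+$ are semidefinite cones of order at most $k$. By Proposition 1 we may thus assume that $G(x_0)\succ0$ at some $x_0\in\operatorname{int}Q$.

Choose a nonzero vector $v_a$ in the kernel of $G$ at a relative interior point of $Q_a$, and put $m_{ab}=v_a^TGv_b$. The concave function $m_{aa}$ is nonnegative on $Q_a$ and vanishes at that point, so it vanishes on $Q_a$. Hence $Gv_a=0$ on $Q_a$, and by analyticity on the hyperplane $H_a=\{\ell_a=0\}$. By Lemma 1, $m_{aa}$ is a function of $\ell_a$ alone.

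For $h\perp\nu_a$, the matrix $2G(x)-G(x+h)-G(x-h)$ is positive semidefinite, and its quadratic form vanishes at $v_a$. So it annihilates $v_a$. It follows that $Gv_a$ is affine on each hyperplane parallel to $H_a$.

Suppose that $Q_a$ and $Q_b$ are not parallel. On each hyperplane parallel to $H_a$, the function $m_{ab}$ is affine and vanishes where $\ell_b$ does. Thus $m_{ab}$ equals $\ell_b$ times a function of $\ell_a$. The same holds with $a$ and $b$ exchanged, so
$$m_{ab}=c_{ab}\ell_a\ell_b$$
with a constant $c_{ab}=c_{ba}$. In this case put $\hat m_{ab}=m_{ab}$.

Next let $J$ be a maximal class of parallel facets, which has one or two members. For $a,b\in J$, the concave function $(v_a+v_b)^TG(v_a+v_b)$ is constant on $H_a$. By Lemma 1 it is a function of $\ell_a$ alone, and hence so is $m_{ab}$. Choose three distinct hyperplanes parallel to these facets, including the $H_a$ for $a\in J$ and the one through $x_0$. For $a,b\in J$, let $\hat m_{ab}$ be the polynomial of degree at most two in $\ell_a$ that agrees with $m_{ab}$ on these hyperplanes.

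Since $\hat m_{ab}$ vanishes on $H_a$ and $H_b$, we now have in all cases
$$\hat m_{ab}=c_{ab}\ell_a\ell_b\quad(a\ne b),\qquad \hat m_{aa}=\kappa_a\ell_a+c_{aa}\ell_a^2,$$
with a constant symmetric matrix $(c_{ab})$. Concavity of $m_{aa}$ gives $c_{aa}\le0$. Since $\hat m_{aa}(x_0)>0$, it follows that $\kappa_a>0$.

Let $\lambda\in\mathbb R^A$ satisfy $\sum_b\lambda_bv_b=0$. For $a\in J$ we have
$$\sum_{b\in J}\lambda_bm_{ab}=-\sum_{b\notin J}\lambda_bm_{ab}.$$
The left-hand side is a function of $\ell_a$, and the right-hand side is a polynomial of degree at most two. So interpolation does not change the left-hand side, and $\sum_b\lambda_b\hat m_{ab}=0$. Dividing by $\ell_a$, we get
$$\kappa_a\lambda_a+\sum_bc_{ab}\lambda_b\ell_b=0\qquad\text{for all } a\in A. \tag{5}$$
Taking gradients gives $\sum_bc_{ab}\lambda_b\nu_b=0$. Now multiply (5) by $\lambda_a\nu_a$ and sum over $a$. By symmetry of $(c_{ab})$,
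$$\sum_a\kappa_a\lambda_a^2\nu_a=-\sum_b\lambda_b\ell_b\sum_ac_{ba}\lambda_a\nu_a=0 .$$
The vectors $(\sqrt{\kappa_a}\,\lambda_a)_{a\in A}$ therefore form a subspace satisfying (4). Its dimension is at least $N-k$, so $k\ge N-\omega(Q)$. □

**Remark 2.** The reduction to degree two resembles the theorem of Helton and McCullough [13] that convex noncommutative polynomials are at most quadratic. Here the variables commute, and the rigidity comes from the facets.

**Example 2.** Let $Q$ be the regular $N$-gon. In complex notation we may take $\nu_a=\zeta^a$, where $\zeta$ is the first primitive $N$-th root of unity and $a=1,\dots,N$. Put $r=\lfloor N/2\rfloor$, and let $W$ consist of the real vectors
$$w_a=\sum_j\alpha_j\zeta^{ja},\qquad j\in\{-(r-1),-(r-3),\dots,r-1\}.$$
This space has dimension $r$. For any two of these indices, $j+j'+1$ is odd and has absolute value less than $N$. Hence $\sum_aw_a^2\zeta^a=0$, and $\omega(Q)=\lfloor N/2\rfloor$.

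So a convex polynomial matrix inequality for the regular $N$-gon needs order exactly $\lceil N/2\rceil$ in the original two variables, while order 5 suffices with auxiliary variables.

## 5 Conclusions

We have characterized the number of convex polynomial inequalities needed for a polytope, when auxiliary variables and linear equations are free, through decompositions of its slack matrix. Allowing real-analytic functions does not lower this number, and requiring the constraint qualification does not raise it. It is logarithmic in the number of facets for all polygons and all simple 3-polytopes, but it can grow at least like a square root for simple 4-polytopes. For polygons and simple 3-polytopes, a fixed product of non-polyhedral proper cones removes the dependence on the number of facets. Without auxiliary variables, convex analytic matrix inequalities do no better than quadratic ones, and they save at most half of the order.

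Two questions remain open. We do not know whether Theorem 2 survives a fixed bound on the degree. Nor do we know whether, for a given $n\ge4$, one semidefinite cone admits polynomial formulations of all simple $n$-polytopes.
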